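\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Dmin}{D_{\rm min}}
\newcommand{\Dmax}{D_{\rm max}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}

\begin{document}
\pagestyle{plain}
\title{The attainable bending and torsional rigidities of multi-material rods with a common Poisson ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine exactly which triples of principal bending rigidities and torsional rigidity a prismatic rod can have, if it is built from prescribed amounts of isotropic materials with a common Poisson ratio.
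The moduli are bounded and bounded away from zero, and the cross-section ranges over all bounded, simply connected Lipschitz domains.
The answer rests on a sharp inequality between the torsional and the minimum bending rigidity, which strengthens that of Saint-Venant, also holds for hollow sections, and is attained only by ellipses with homothetic layers.
We then solve the weighted optimization problem for the rigidities with a free contour and a coercive bending term.
When torsional flexibility is rewarded and there are finitely many materials, we also find the sharp leading cost of a small penalization of the perimeters of all phases.
\end{abstract}
\maketitle

\section{Introduction}

A slender rod responds to bending and twisting through three numbers: its principal bending rigidities $\Dmin\le\Dmax$ and its torsional rigidity $D_T$.
An engineer would like to set them independently. Plants face the same task, and many stems and petioles are stiff in bending and yet twist easily \cite{Vogel,WV}.
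However, one cross-section determines all three numbers, so they cannot be chosen at will.

The rigidities were derived from nonlinear elasticity by Mora and M\"uller \cite{MM} and, for non-homogeneous rods, by Neukamm \cite{Neukamm}.
Dondl, Maione and Wolff-Vorbeck \cite{DMW} considered isotropic materials whose Lam\'e moduli are fixed multiples of a density $u$ on the cross-section $S$, so that all materials have the same Poisson ratio. We work in their model.
After division by the Young's modulus and the shear modulus of a reference material, $\Dmin$ and $\Dmax$ are the eigenvalues of
\begin{equation}\label{bend}
\int_S u\,(x-\bar x)\otimes(x-\bar x)\dd x,\qquad \bar x\coloneqq\frac{\int_S u\,x\dd x}{\int_S u\dd x},
\end{equation}
where $x=(x_2,x_3)$, while
\begin{equation}\label{tors}
D_T=\inf_{w\in W^{1,2}(S)}\int_S u\,|\nabla w+x^\perp|^2\dd x,\qquad x^\perp\coloneqq(x_3,-x_2).
\end{equation}
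Writing $D_{\rm max/min}=D_{\rm mean}\pm RM$, the authors of \cite{DMW} minimize
\begin{equation}\label{J}
J\coloneqq\sigma_1D_{\rm mean}+\sigma_2RM+\sigma_3D_T
\end{equation}
plus a perimeter term, over the arrangements of two materials in a fixed $S$. They prove that minimizers exist, justify a phase field approximation, and compute local minimizers for several weights.

Behind every choice of weights lies the same question: \emph{which triples $(\Dmin,\Dmax,D_T)$ can be produced from a given stock of materials?}
We answer it when the designer chooses both the outer contour and the arrangement of the materials.

For a homogeneous, simply connected section of area $A$, three restrictions are classical. With $m=A^2/4\pi$, they read
\begin{equation}\label{classical}
\Dmin\Dmax\ge m^2,\qquad D_T\le\frac{4\Dmin\Dmax}{\Dmin+\Dmax},\qquad D_T\le 2m.
\end{equation}
The first goes back to Blaschke, the second is due to Nicolai \cite{Nicolai}, and the third is Saint-Venant's inequality, proved by P\'olya \cite{Polya48}. See \cite{PS} for background.
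The third was extended to hollow sections by P\'olya and Weinstein \cite{PW}, and comparison results for variable moduli can be found in \cite{AT,Lipton}.
Banichuk and Karihaloo \cite{BK} combined constraints on torsion and bending and obtained ellipses from the optimality conditions; a related overdetermined problem was studied by Henrot and Philippin \cite{HP}.
Attainable sets for the torsional rigidity and the first Dirichlet eigenvalue are investigated in \cite{BBP}.

The conditions \eqref{classical} turn out not to be sufficient. We prove that, in addition,
\begin{equation}\label{newhom}
D_T\le\frac{4m^2\Dmin}{m^2+\Dmin^2}\qquad\text{whenever }\Dmin\le m,
\end{equation}
with equality exactly for ellipses.
For instance, if $\Dmin=m/2$, then \eqref{classical} allows every $D_T<2m$, while the true maximum is $8m/5$.

For several materials, $m$ splits into two constants $m_-\le m_+$. They are the bending rigidities of the concentrically layered disc with the stiffer materials inside and outside, respectively. Our results are as follows.
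\begin{itemize}
\item Inequality \eqref{newhom} holds with $m_+$ in place of $m$ for every bounded density $u\ge0$, holes being counted as a material of density zero. The only extremals are ellipses with homothetic layers whose stiffness increases outwards (Theorem \ref{thm:ineq}).
\item No further restriction exists. For simply connected Lipschitz sections with $u\ge c>0$, every positive triple that satisfies the multi-material inequalities strictly is attained. The remaining attainable triples are precisely those of layered ellipses (Theorem \ref{thm:set}).
\item In the same class, if $\sigma_1>0$ and $\sigma_1+\sigma_2>0$, the minimizers of $J$ are explicit layered ellipses for $\sigma_3\le0$, and there is no minimizer for $\sigma_3>0$ (Theorem \ref{thm:opt}).
\item In the last case, for finitely many materials, adding $\gamma$ times the sum of the perimeters of the phases raises the infimum by $(1+o(1))(9\sigma_3\gamma^2)^{1/3}\int_Su^{1/3}\dd x$ as $\gamma\to0$ (Theorem \ref{thm:per}).
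\end{itemize}
To the best of our knowledge, the first two results are new even for a single material.
The first uses the Brenier map, in the manner of the transport proofs of isoperimetric and Sobolev inequalities \cite{CNV}. The additional idea is to interpolate this map with the identity in the direction of easiest bending only.
The last result adapts the method of parallel curves \cite{PayneW,Polya60}; combs play a similar role in Tilli's work on the compliance problem \cite{Tilli}.

Section \ref{sec:model} sets up the model and proves weighted forms of the first two inequalities in \eqref{classical}, with their equality cases. Section \ref{sec:set} contains the new inequality and the characterization of the attainable triples. Section \ref{sec:opt} is devoted to the optimization problems.

\section*{Notation}

\begin{itemize}
\item For $v=(v_2,v_3)\in\R^2$ we set $v^\perp=(v_3,-v_2)$. The Lebesgue measure of a set $F$ is $|F|$, and its perimeter in $\R^2$ is $\Per(F)$.
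\item Densities on $S$ and functions in $W^{1,2}_0(S)$ are extended by zero to $\R^2$. Densities that agree almost everywhere are identified.
\item For $0<s\le1$ and a given area $A>0$,
\[
q_s(x)\coloneqq s\,x_2^2+\frac{x_3^2}{s},\qquad E_s\coloneqq\{\pi q_s<A\},\qquad k_s\coloneqq\frac{2s}{1+s^2}.
\]
Thus $|\{\pi q_s<a\}|=a$ for every $a>0$, and $E_s$ is an ellipse of area $A$ and axis ratio $s$.
\item For $d_1,d_2>0$ we set $N(d_1,d_2)\coloneqq4d_1d_2/(d_1+d_2)$. This function is strictly increasing in each variable.
\end{itemize}

\section{Multi-material cross-sections and their rigidities}\label{sec:model}

\subsection{Admissible sections}

The stock of materials is described by a bounded nondecreasing function $g\colon(0,A)\to[0,\infty)$ that does not vanish identically.

\begin{definition}
A section is a pair $(S,u)$, where $S\subset\R^2$ is a bounded, simply connected Lipschitz domain of area $A$, and $u\colon S\to[0,\infty)$ is measurable with
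\[
|\{u>t\}|=|\{g>t\}|\quad\text{for every }t\ge0.
\]
We denote the class of sections by $\mathcal S(g)$. The stock and its sections are called solid if $g\ge c$ for some constant $c>0$.
\end{definition}

The two materials of \cite{DMW} correspond to a function $g$ with values $c$ and $1$.
A multiply connected Lipschitz cross-section is included by filling its holes and setting $u=0$ there. This does not change \eqref{tors}, since Sobolev functions extend into the holes.

We say that a section is in \emph{principal position} if $\bar x=0$, the matrix \eqref{bend} is diagonal, and
\[
\int_Su\,x_2^2\dd x=\Dmax,\qquad\int_Su\,x_3^2\dd x=\Dmin>0.
\]
This can be arranged by a rigid motion. The stock will enter through the constants
\begin{equation*}
m_-\coloneqq\frac1{2\pi}\int_0^Aa\,g(A-a)\dd a,\qquad m_+\coloneqq\frac1{2\pi}\int_0^Aa\,g(a)\dd a.
\end{equation*}

\begin{lemma}\label{lem:bath}
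Let $(S,u)\in\mathcal S(g)$.
\begin{itemize}
\item[(i)] If $p\colon S\to(0,A)$ is measure preserving, then $\int_Su\,p\dd x\le2\pi m_+$, with equality if and only if $u=g(p)$.
\item[(ii)] We have $\int_Su\,q_s\dd x\ge2m_-$, with equality if and only if $u=g(A-\pi q_s)$ in $E_s$ and $u=0$ elsewhere.
\end{itemize}
\end{lemma}
\begin{proof}
Among the subsets of $S$ of measure $b$, the integral of $p$ is largest only on $\{p>A-b\}$, up to null sets. Among the subsets of $\R^2$ of measure $b$, the integral of $q_s$ is smallest only on $\{\pi q_s<b\}$. Apply this to $\{u>t\}$ and integrate in $t$.
\end{proof}

\subsection{Upper bounds by stress functions}

We recall Prandtl's representation of $D_T$. For a solid section, let $\Phi\in W^{1,2}_0(S)$ solve $-\Div(\nabla\Phi/u)=2$, so that $\Phi\ge0$.
The field $-\nabla\Phi/u-x$ is divergence free. Since $S$ is simply connected and Lipschitz, there is $w\in W^{1,2}(S)$ with
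\[
u\,(\nabla w+x^\perp)=-(\nabla\Phi)^\perp.
\]
The right-hand side is orthogonal in $L^2(S)$ to all gradients. Hence $w$ is a minimizer in \eqref{tors}, and
\begin{equation}\label{dual}
D_T=\int_S\frac{|\nabla\Phi|^2}{u}\dd x=2\int_S\Phi\dd x=\max_{\Psi\in W^{1,2}_0(S)}\int_S\Big(4\Psi-\frac{|\nabla\Psi|^2}{u}\Big)\dd x>0.
\end{equation}
The next lemma does not require the section to be solid.

\begin{lemma}\label{lem:test}
Let $(S,u)\in\mathcal S(g)$, and let $\xi\in L^\infty(S;\R^2)$ satisfy $\Div\xi\ge2$ in the sense of distributions. Then
\[
D_T\le\int_Su\,|\xi|^2\dd x.
\]
If equality holds, there is a Lipschitz function $\Phi\ge0$ on $\R^2$, vanishing outside $S$, such that $2\int_S\Phi\dd x=D_T$, $\nabla\Phi=-u\xi$ almost everywhere in $S$, and $\Div\xi=2$ in the open set $\{\Phi>0\}$.
\end{lemma}
\begin{proof}
Let $\Phi_\epsilon$ be the stress function of the density $u+\epsilon$. By \eqref{tors}, the torsional rigidity of $u+\epsilon$ decreases to $D_T$ as $\epsilon\to0$.
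By \eqref{dual}, we may pass to weak limits of $\Phi_\epsilon$ and $\nabla\Phi_\epsilon/\sqrt{u+\epsilon}$ along a subsequence. We obtain $0\le\Phi\in W^{1,2}_0(S)$ and $\zeta\in L^2(S;\R^2)$ with
\[
\nabla\Phi=\sqrt u\,\zeta,\qquad2\int_S\Phi\dd x=D_T,\qquad\int_S|\zeta|^2\dd x\le D_T.
\]
The functional $\ell(\Psi)\coloneqq-\int_S(\xi\cdot\nabla\Psi+2\Psi)\dd x$ is nonnegative on nonnegative test functions and, by density, on nonnegative functions in $W^{1,2}_0(S)$. Expanding the square gives
\[
\int_Su\,|\xi|^2\dd x-D_T\ge\int_S|\sqrt u\,\xi+\zeta|^2\dd x+2\ell(\Phi)\ge0.
\]

In the case of equality, $\nabla\Phi=-u\xi$ and $\ell(\Phi)=0$. Thus $\Phi$ is Lipschitz on $\R^2$, and it vanishes everywhere outside the Lipschitz domain $S$.
If $0\le\eta\in C_c^\infty(\{\Phi>0\})$, then $\Phi-t\eta\ge0$ for small $t>0$, which forces $\ell(\eta)=0$.
\end{proof}

\subsection{Layered ellipses}

\begin{definition}
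A profile is a function $h\colon(0,A)\to[0,\infty)$ with the same distribution as $g$. The layered ellipse with axis ratio $s\in(0,1]$ and profile $h$ is the section $(E_s,h(\pi q_s))$, or any image of it under a rigid motion.
\end{definition}

Set $m=m(h)\coloneqq\frac1{2\pi}\int_0^Aa\,h(a)\dd a$. The rigidities of a layered ellipse are
\begin{equation}\label{ell}
\Dmin=sm,\qquad\Dmax=\frac ms,\qquad D_T=2k_sm=N(\Dmin,\Dmax).
\end{equation}
The first two formulas follow by a linear change of variables. For the third, define
\begin{equation}\label{xis}
\xi_s\coloneqq\frac{k_s}2\nabla q_s=k_s\Big(sx_2,\frac{x_3}s\Big),\qquad\Phi_{s,h}\coloneqq\frac{k_s}{2\pi}\int_{\min\{\pi q_s,A\}}^Ah(a)\dd a.
\end{equation}
Since $\Div\xi_s=2$, we have $\xi_s^\perp=\nabla w+x^\perp$ for a quadratic polynomial $w$. Since $u\xi_s=-\nabla\Phi_{s,h}$, this $w$ is a minimizer in \eqref{tors}. Hence $D_T=\int u|\xi_s|^2\dd x=2k_sm$.

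By Lemma \ref{lem:bath}, $m_-\le m(h)\le m_+$, and the two extreme values are taken only by $g(A-\cdot)$ and $g$, respectively.
All intermediate values are taken by the profiles
\begin{equation}\label{path}
h_\theta(a)\coloneqq\begin{cases}g(\theta-a)&\text{if }a<\theta,\\ g(a)&\text{if }a>\theta,\end{cases}\qquad0\le\theta\le A,
\end{equation}
because $m(h_\theta)$ is continuous in $\theta$. The triples of layered ellipses are therefore exactly
\begin{equation}\label{face}
\big(d_1,d_2,N(d_1,d_2)\big)\quad\text{with }0<d_1\le d_2\text{ and }m_-^2\le d_1d_2\le m_+^2.
\end{equation}

The first two inequalities in \eqref{classical} extend to several materials by their usual proofs, which we include because we need the equality cases.

\begin{lemma}\label{lem:classical}
Every $(S,u)\in\mathcal S(g)$ satisfies
\[
\Dmin\Dmax\ge m_-^2\qquad\text{and}\qquad D_T\le N(\Dmin,\Dmax).
\]
A solid section for which either is an equality is a layered ellipse.
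\end{lemma}
\begin{proof}
Put the section in principal position and let $s=\sqrt{\Dmin/\Dmax}$. Then
\[
\int_Su\,q_s\dd x=2\sqrt{\Dmin\Dmax},\qquad\int_Su\,|\xi_s|^2\dd x=N(\Dmin,\Dmax).
\]
Lemma \ref{lem:bath}(ii) gives the first inequality and its equality case, and Lemma \ref{lem:test} gives the second inequality.

If the second is an equality, then $\nabla\Phi=-\frac12k_su\nabla q_s$ almost everywhere in $\R^2$. So $\Phi$, and therefore $u$, is a function of $q_s$.
For a solid section, the Lipschitz domain $S$ is the interior of the support of $u$, and hence a union of level sets of $q_s$. Being bounded, simply connected and of area $A$, it equals $E_s$.
\end{proof}

\section{The set of attainable rigidities}\label{sec:set}

We first prove the missing inequality. We then show that it completes the list of restrictions.

\subsection{A sharp inequality between torsion and bending}

For $d>0$ we define
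\begin{equation*}
M(d)\coloneqq\begin{cases}\dfrac{4m_+^2\,d}{m_+^2+d^2}&\text{if }d\le m_+,\\[2ex]2m_+&\text{if }d\ge m_+.\end{cases}
\end{equation*}

\begin{theorem}\label{thm:ineq}
Every section $(S,u)\in\mathcal S(g)$, solid or not, satisfies
\begin{equation}\label{main}
D_T\le M(\Dmin).
\end{equation}
Equality holds if and only if $(S,u)$ is a layered ellipse with the nondecreasing profile $g$, of any axis ratio.
\end{theorem}
\begin{proof}
By \eqref{ell}, the layered ellipses with profile $g$ give equality. Now let $(S,u)$ be any section in principal position, and set
\[
s\coloneqq\min\{1,\Dmin/m_+\},\qquad k\coloneqq k_s,
\]
so that $M(\Dmin)=2km_+$.

\emph{Step 1: the inequality.}
By the theorems of Brenier \cite{Brenier} and McCann \cite{McCann}, there is a convex Lipschitz function $\psi$ on $\R^2$ with the following two properties. The map $Y=(Y_2,Y_3)\coloneqq\nabla\psi$ pushes the Lebesgue measure on $S$ forward to the Lebesgue measure on $E_s$. The absolutely continuous part of the Hessian of $\psi$ has determinant $1$ almost everywhere in $S$.

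The singular part of the Hessian is nonnegative. The inequality of arithmetic and geometric means therefore gives $\Delta\psi\ge2$ in $S$, in the sense of distributions. Consider the bounded field
\begin{equation*}
\xi\coloneqq k\Big(sY_2,\ \frac{s^2Y_3+(1-s^2)x_3}{s}\Big).
\end{equation*}
Since $k(s+s^{-1})=2$, we have
\begin{equation}\label{div}
\Div\xi=2+ks\,(\Delta\psi-2)\ge2.
\end{equation}
Moreover, a direct computation shows that
\begin{equation}\label{pointwise}
k^{-2}|\xi|^2=s\,q_s(Y)+(s^{-2}-1)\,x_3^2-(1-s^2)(Y_3-x_3)^2.
\end{equation}
The function $\pi q_s(Y)$ is measure preserving from $S$ to $(0,A)$, so Lemma \ref{lem:bath}(i) yields $\int_Su\,q_s(Y)\dd x\le2m_+$.
By the choice of $s$, we have $(s^{-2}-1)\Dmin=(s^{-1}-s)m_+$; both sides vanish if $s=1$. Lemma \ref{lem:test} now gives
\[
D_T\le\int_Su\,|\xi|^2\dd x\le k^2\big(2s+s^{-1}-s\big)m_+=2km_+.
\]

\emph{Step 2: the local structure in the case of equality.}
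Assume that $D_T=2km_+$. From Lemma \ref{lem:bath}(i) and \eqref{pointwise} we obtain
\begin{equation}\label{eqs}
u=g(\pi q_s(Y))\ \text{ a.e. in }S,\qquad(1-s^2)(Y_3-x_3)=0\ \text{ a.e. in }\{u>0\}.
\end{equation}
The second relation says that $\xi=\xi_s(Y)$ almost everywhere in $\{u>0\}$. The function $\Phi$ of Lemma \ref{lem:test} thus satisfies
\begin{equation}\label{gradphi}
\nabla\Phi=-g(\pi q_s(Y))\,\xi_s(Y)\quad\text{a.e. in }S.
\end{equation}
The open set $U\coloneqq\{\Phi>0\}\subset S$ is not empty, because $D_T>0$. By \eqref{div} and Lemma \ref{lem:test}, $\Delta\psi=2$ in $U$.
So $\psi$ is smooth in $U$, and its Hessian, having trace $2$ and determinant $1$, is the identity.

Let $V$ be a component of $U$. Then $Y(x)=x-b$ in $V$ for some $b\in\R^2$. By \eqref{xis} and \eqref{gradphi}, there is a constant $t$ such that
\[
\Phi(x)=\Phi_{s,g}(x-b)-t\quad\text{in }\overline V.
\]
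Since $\Phi=0$ on $\partial V$, we have $t\ge0$, and $V$ is open and relatively closed in $b+\{\Phi_{s,g}>t\}$.
This last set is an ellipse, and in particular connected. Therefore
\[
V=b+\{\pi q_s<a\}\quad\text{for some }a\in(0,A].
\]

\emph{Step 3: conclusion.}
The map $Y$ translates every component of $U$ onto a neighbourhood of the origin. As $Y$ preserves measure, there is only one component, so $U=V$.
For the same reason, $\pi q_s(Y)$ is measure preserving from $S\setminus U$ to $(a,A)$.

Now $\nabla\Phi=0$ almost everywhere in $S\setminus U$, while $\xi_s(Y)\ne0$ almost everywhere. By \eqref{gradphi}, $g=0$ almost everywhere in $(a,A)$.
Since $g$ is nondecreasing and does not vanish identically, $a=A$.
The open set $S$ thus contains the ellipse $b+E_s$ and has the same area. Hence $S=b+E_s$, and \eqref{eqs} gives $u(x)=g(\pi q_s(x-b))$.
\end{proof}

Since $M\le2m_+$, the theorem contains the inequalities of Saint-Venant and of P\'olya and Weinstein. It also shows that layered ellipses give the best compromise between stiffness in torsion and flexibility in bending.

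\begin{corollary}\label{cor:dom}
For every $(S,u)\in\mathcal S(g)$ there is a layered ellipse in $\mathcal S(g)$ whose principal bending rigidities are not larger and whose torsional rigidity is not smaller.
If $(S,u)$ is solid and is not a layered ellipse, the torsional rigidity can be made strictly larger.
\end{corollary}
\begin{proof}
For $0<d_1\le d_2$ with $d_1d_2\ge m_-^2$, set
\begin{equation}\label{tilde}
\tilde d_1\coloneqq\min\{d_1,m_+\},\qquad\tilde d_2\coloneqq\min\{d_2,m_+^2/\tilde d_1\}.
\end{equation}
If $d_1d_2\le m_+^2$, then $\tilde d_i=d_i$. Otherwise $\tilde d_1\tilde d_2=m_+^2$ and $\tilde d_2<d_2$. In both cases, $(\tilde d_1,\tilde d_2)$ is admissible in \eqref{face}.
Since $M(d_1)=N(\tilde d_1,m_+^2/\tilde d_1)$, we have
\begin{equation}\label{min}
N(\tilde d_1,\tilde d_2)=\min\{N(d_1,d_2),M(d_1)\}.
\end{equation}
Take $(d_1,d_2)=(\Dmin,\Dmax)$ and apply Lemma \ref{lem:classical} and Theorem \ref{thm:ineq}.
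\end{proof}

\subsection{Characterization of the attainable triples}

\begin{theorem}\label{thm:set}
Assume that $g\ge c>0$, and let $0<d_1\le d_2$ and $\tau\in\R$.
There is a section in $\mathcal S(g)$ with $(\Dmin,\Dmax,D_T)=(d_1,d_2,\tau)$ if and only if one of the following conditions holds:
\begin{itemize}
\item[(a)] $d_1d_2>m_-^2$ and $0<\tau<\min\{N(d_1,d_2),M(d_1)\}$;
\item[(b)] $m_-^2\le d_1d_2\le m_+^2$ and $\tau=N(d_1,d_2)$.
\end{itemize}
In case {\rm(b)}, every such section is a layered ellipse. In case {\rm(a)}, the section can be chosen symmetric about two orthogonal axes, with piecewise smooth contour.
\end{theorem}

To reach the triples in (a), we attach thin fins to a layered ellipse, which raise the bending rigidities, and cut thin grooves into it, which lower the torsional rigidity.
The amounts of the materials are kept exact by the following rule. Given $s$, a profile $h$ and a domain $S$ of area $A$, set
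\begin{equation}\label{fill}
u_S(x)\coloneqq h(a_S(x))\ \text{ for }x\in S,\qquad a_S(x)\coloneqq|S\cap\{q_s<q_s(x)\}|.
\end{equation}
Note that $u_{E_s}=h(\pi q_s)$.

\begin{lemma}\label{lem:fill}
Assume that $g\ge c>0$, and let $S$ and $S_n$ be bounded, simply connected Lipschitz domains of area $A$.
\begin{itemize}
\item[(i)] We have $(S,u_S)\in\mathcal S(g)$. If $|S_n\triangle S|\to0$, then $u_{S_n}\to u_S$ in $L^1(\R^2)$.
\item[(ii)] If, in addition, the $S_n$ lie in a fixed ball and every compact subset of $S$ lies in $S_n$ for large $n$, then the rigidities of $(S_n,u_{S_n})$ converge to those of $(S,u_S)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The level curves of $q_s$ are null sets, so $a_S$ is measure preserving from $S$ to $(0,A)$. Moreover, $|a_{S_n}-a_S|\le|S_n\triangle S|$.
This proves the convergence if $h$ is replaced by a continuous function on $[0,A]$. The general case follows by approximation, since $h\mapsto h(a_{S_n})$ is an isometry from $L^1(0,A)$ to $L^1(S_n)$.

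(ii) The matrices \eqref{bend} converge by (i). Testing \eqref{dual} with $\Psi\in C_c^\infty(S)$ gives $\liminf D_T(S_n)\ge D_T(S)$.

Conversely, the stress functions $\Phi_n$ are bounded in $W^{1,2}(\R^2)$. Any weak limit point $\Phi$ vanishes almost everywhere outside the Lipschitz domain $S$, and so belongs to $W^{1,2}_0(S)$.
The factors $u_{S_n}^{-1/2}$, set to zero outside $S_n$, are bounded and converge in measure on $S$. Hence $u_{S_n}^{-1/2}\nabla\Phi_n\rightharpoonup u_S^{-1/2}\nabla\Phi$ in $L^2(S)$ along the same subsequence.
Lower semicontinuity of the norm and \eqref{dual} give $\limsup D_T(S_n)\le D_T(S)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:set}]
Consider a solid section. If the three inequalities of Lemma \ref{lem:classical} and Theorem \ref{thm:ineq} are strict, its rigidities satisfy (a). Otherwise it is a layered ellipse.
By \eqref{face}, the triples of layered ellipses are exactly those in (b). It remains to realize a triple that satisfies (a).

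\emph{Step 1: the starting ellipse.}
There are $d_1'\le d_2'$ such that
\[
d_1'<d_1,\qquad d_2'<d_2,\qquad m_-^2\le d_1'd_2'\le m_+^2,\qquad N(d_1',d_2')>\tau.
\]
Indeed, if $d_1d_2\le m_+^2$, multiply $(d_1,d_2)$ by a number slightly below $1$. Otherwise, take $d_1'$ slightly below the number $\tilde d_1$ in \eqref{tilde}, set $d_2'=m_+^2/d_1'$, and use \eqref{min}.

Let $(E_s,u_0)$, with $u_0=h(\pi q_s)$, be a layered ellipse with bending rigidities $d_1',d_2'$. Fix $R$ with $\overline{E_s}\subset(-R,R)^2$.

\emph{Step 2: a family with three parameters.}
We will first fix a small $\delta\in(0,R)$ and then a much smaller $\epsilon\in(0,\delta/4)$. Define $L$ by $c\,\epsilon L^3=d_2$, so that $L>R$ for small $\epsilon$. For
\[
p=(\ell_2,\ell_3,t)\in Q\coloneqq[R,L]\times[R,L]\times[\delta,R],
\]
consider the grooves
\[
G_t\coloneqq\big\{x:\ |x_2|\ge t,\ \dist\big(x_3,\delta(\mathbb Z+\tfrac12)\big)\le\epsilon\big\}
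\]
and the domain
\[
\Omega_p\coloneqq(E_s\setminus G_t)\cup\big((-\ell_2,\ell_2)\times(-\epsilon,\epsilon)\big)\cup\big((-\epsilon,\epsilon)\times(-\ell_3,\ell_3)\big).
\]
Every horizontal slice of $\Omega_p$ with $|x_3|<\ell_3$ is an interval centred on the $x_3$-axis, so $\Omega_p$ is simply connected.
Its boundary is a Jordan curve made of finitely many horizontal segments, vertical segments and arcs of $\partial E_s$. The arcs avoid the four vertices of $E_s$, which lie inside the fins. Hence there are no cusps, and $\Omega_p$ is Lipschitz.

Let $S_p\coloneqq\lambda_p\Omega_p$, with $\lambda_p>0$ chosen so that $|S_p|=A$, and let $u_p\coloneqq u_{S_p}$. This section is symmetric about both axes. Its matrix \eqref{bend} is therefore diagonal, with entries
\[
D_{x_2}(p)=\int u_p\,x_2^2\dd x,\qquad D_{x_3}(p)=\int u_p\,x_3^2\dd x.
\]
By Lemma \ref{lem:fill}, the functions $D_{x_2}$, $D_{x_3}$ and $D_T$ are continuous on $Q$.

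For fixed $\delta$ we have $|\Omega_p\triangle E_s|\le C_\delta\,\epsilon+8\epsilon L$, which tends to $0$ with $\epsilon$. Using Lemma \ref{lem:fill}(i), we conclude that
\begin{equation}\label{unif}
\lambda_p\to1\quad\text{and}\quad\|u_p-u_0\|_{L^1(\R^2)}\to0\qquad\text{as }\epsilon\to0,\text{ uniformly in }p\in Q.
\end{equation}
In particular, we may assume that $\lambda_p\le2$.

\emph{Step 3: the faces of $Q$.}
Suppose that $t=\delta$, and tile the plane by the rectangles
\[
[2i\delta,2(i+1)\delta]\times[(j-\tfrac12)\delta,(j+\tfrac12)\delta],\qquad i,j\in\mathbb Z.
\]
A function in $C_c^\infty(\Omega_p)$ vanishes on the left or the right half of the top side of each rectangle.
The Poincar\'e inequality on the rectangles gives $\int\Psi^2\dd x\le C\delta^2\int|\nabla\Psi|^2\dd x$ for all $\Psi\in W^{1,2}_0(S_p)$, with an absolute constant $C$. By \eqref{dual},
\[
D_T(p)\le4CA\,\delta^2\sup g.
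\]
We fix $\delta$ so that the right-hand side is smaller than $\tau$.

Suppose that $t=R$. Then $S_p\supset\lambda_pE_s$. By Step 1, there is $\Psi\in C_c^\infty(E_s)$ with $\int_{E_s}(4\Psi-|\nabla\Psi|^2/u_0)\dd x>\tau$. By \eqref{dual} and \eqref{unif}, $D_T(p)>\tau$ on this whole face for small $\epsilon$.

Suppose that $\ell_2=R$. Then $|x_2|\le2R$ on $S_p$, and \eqref{unif} gives $D_{x_2}(p)=d_2'+o(1)<d_2$ for small $\epsilon$.
If instead $\ell_2=L$, the horizontal fin alone gives
\[
D_{x_2}(p)\ge\tfrac43\,c\,\lambda_p^4\,\epsilon L^3=\tfrac43\lambda_p^4\,d_2>d_2
\]
for small $\epsilon$. In the same way, $D_{x_3}(p)<d_1$ if $\ell_3=R$, and $D_{x_3}(p)>d_2\ge d_1$ if $\ell_3=L$.

Thus the three continuous functions $D_{x_2}-d_2$, $D_{x_3}-d_1$ and $D_T-\tau$ have opposite signs on the three respective pairs of opposite faces of $Q$.
By the Poincar\'e--Miranda theorem \cite{Kulpa}, they have a common zero $p\in Q$. The section $(S_p,u_p)$ has the required rigidities.
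\end{proof}

\begin{remark}
If there are finitely many materials, the profiles \eqref{path} are step functions. Every attainable triple is then realized by a section whose interfaces consist of finitely many elliptic arcs.
\end{remark}

\begin{remark}
For a single material, $g\equiv1$, we have $m_\pm=A^2/4\pi$, and Theorem \ref{thm:set} solves the minimum weight problem for prescribed rigidities.
A triple with $0<\tau<N(d_1,d_2)$ is realized with area $A$ if and only if $A_0^2<A^2<4\pi\sqrt{d_1d_2}$, where
\[
A_0^2=2\pi\tau\quad\text{if }\tau\le2d_1,\qquad A_0^2=4\pi d_1\sqrt{\frac{\tau}{4d_1-\tau}}\quad\text{if }\tau>2d_1.
\]
\end{remark}

\section{Optimization of the rigidities with a free contour}\label{sec:opt}

Throughout this section the stock is solid, and we minimize the functional $J$ in \eqref{J} over $\mathcal S(g)$.
By Theorem \ref{thm:set}, $J$ is unbounded from below if $\sigma_1<0$ or $\sigma_1+\sigma_2<0$. To see this, keep $\tau$ small and fixed, and let $d_1=d_2\to\infty$ or $d_2\to\infty$, respectively.
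We leave aside the borderline cases and assume that
\begin{equation}\label{coercive}
\sigma_1>0\qquad\text{and}\qquad\sigma_1+\sigma_2>0.
\end{equation}

\subsection{The problem without perimeter}

By \eqref{ell}, the value of $J$ on a layered ellipse is $m(h)\,j(s)$, where
\[
j(s)\coloneqq\frac{\sigma_1}2\Big(\frac1s+s\Big)+\frac{\sigma_2}2\Big(\frac1s-s\Big)+\frac{4\sigma_3\,s}{1+s^2}.
\]

\begin{theorem}\label{thm:opt}
Assume that $g\ge c>0$ and that \eqref{coercive} holds.
\begin{itemize}
\item[(i)] Let $\sigma_3\le0$. If $\sigma_2\ge0$, set $s_*=1$. If $\sigma_2<0$, set $s_*=\sqrt{(1-y)/(1+y)}$, where $y$ is the unique root in $(0,1)$ of
\begin{equation}\label{cubic}
\sigma_2+\sigma_1y-2\sigma_3\,y(1-y^2)=0.
\end{equation}
The minimizers of $J$ in $\mathcal S(g)$ are exactly the layered ellipses of axis ratio $s_*$ whose profile is $g$ if $j(s_*)<0$, is $g(A-\cdot)$ if $j(s_*)>0$, and is arbitrary if $j(s_*)=0$.
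\item[(ii)] Let $\sigma_3>0$. Then $J$ has no minimizer, and its infimum is
\[
B\coloneqq m_-\sqrt{\sigma_1^2-(\min\{\sigma_2,0\})^2}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) With $s=e^{-r}$ we have $j=\sigma_1\cosh r+\sigma_2\sinh r+2\sigma_3/\cosh r$. The derivative in $r$ is $\cosh r$ times the left-hand side of \eqref{cubic}, evaluated at $y=\tanh r$.
This cubic is concave on $[0,1]$, equals $\sigma_2$ at $0$, and is positive at $1$. Hence $s_*$ is well defined and is the unique minimum point of $j$ in $(0,1]$.
The sections in the statement are therefore the minimizers among layered ellipses.

Let $\sigma_3<0$ and $\sigma_2\le0$. In
\[
J=\tfrac12(\sigma_1-\sigma_2)\Dmin+\tfrac12(\sigma_1+\sigma_2)\Dmax+\sigma_3D_T
\]
the first two coefficients are positive. By Corollary \ref{cor:dom}, a section that is not a layered ellipse is strictly worse than some layered ellipse.

Let $\sigma_3<0$ and $\sigma_2>0$. The term $\sigma_2RM$ is nonnegative and vanishes on the minimizers for $\sigma_2=0$, which are round. So the minimizers are the same.

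Let $\sigma_3=0$. For every section, $J=\sqrt{\Dmin\Dmax}\;j(s)$ with $s=\sqrt{\Dmin/\Dmax}$, and $j>0$. The claim follows from Lemma \ref{lem:classical}, and the minimum is $m_-j(s_*)=B$.

(ii) By the last case, $J\ge B+\sigma_3D_T>B$. On the other hand, Theorem \ref{thm:set}(a) provides sections with arbitrarily small $D_T$ whose bending rigidities are arbitrarily close to the optimal ones for $\sigma_3=0$.
\end{proof}

\subsection{Perimeter penalization and deep grooves}

Case (ii) is the regime used in \cite{DMW} to model lianas. We now determine how much perimeter a small torsional rigidity requires.
Let $g$ take finitely many values $0<u_1<\dots<u_n$, on sets of positive measures $A_1,\dots,A_n$.
Since the contour is free, we penalize all phases, whereas \cite{DMW} penalizes only the stiffer one. Set
\[
P\coloneqq\sum_{i=1}^n\Per(\{u=u_i\}),\qquad\Lambda\coloneqq\sum_{i=1}^nu_i^{1/3}A_i=\int_Su^{1/3}\dd x.
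\]
The phases may have any number of holes. We therefore need P\'olya's inequality \cite{Polya60} in a form without topological assumptions.

\begin{lemma}\label{lem:polya}
For every bounded set $F\subset\R^2$ of finite perimeter and every $w\in W^{1,2}_{\rm loc}(\R^2)$,
\[
\Per(F)^2\int_F|\nabla w+x^\perp|^2\dd x\ge\frac43|F|^3.
\]
\end{lemma}
\begin{proof}
By approximation in measure and perimeter within a fixed ball, we may assume that $F$ is smooth, open and not empty. Let $H_0,\dots,H_l$ be the components of $\R^2\setminus F$, with $H_0$ unbounded, and write $P_F=\Per(F)$.

We define increasing closed connected sets $K_t$, $t\ge0$, as follows. Start from $K_0=H_0$ and grow it by taking parallel sets at unit speed. Whenever the growing set touches some $H_i$, add all of $H_i$ to it at once, and continue.
Let $\rho(x)$ be the first time at which $x\in K_t$. Then $\rho$ is constant on each $H_i$. It is $1$-Lipschitz, because $K_{t+r}$ contains the $r$-neighbourhood of $K_t$.

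We claim that $a(t)\coloneqq|F\setminus K_t|$ is Lipschitz, with $-a'\le P_F$.
We use the following consequence of a theorem of Sz.-Nagy \cite{Nagy}: if $K\subset\R^2$ is closed and connected and has bounded complement, then $r\mapsto|\{\dist(\cdot,K)>r\}|$ is continuous and convex on $[0,\infty)$.
It shows that $a$ is continuous and that the rate $-a'$ does not increase between the finitely many absorption times. The initial rate is $\mathcal H^1(\partial H_0)$.
When $H_i$ is absorbed, the rate increases by at most
\[
\lim_{r\to0}\frac1r\,|\{0<\dist(\cdot,H_i)\le r\}|=\mathcal H^1(\partial H_i),
\]
since the neighbourhood of a union is the union of the neighbourhoods. These lengths add up to $P_F$, which proves the claim.

Let $\Psi\coloneqq f(\rho)$, where $f(0)=0$ and $f'=2a/P_F$. This function is nonnegative, Lipschitz and compactly supported, and $\nabla\Psi=0$ almost everywhere outside $F$. Hence
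\[
\int_F(\nabla w+x^\perp)\cdot(\nabla\Psi)^\perp\dd x=\int_{\R^2}x\cdot\nabla\Psi\dd x=-2\int_{\R^2}\Psi\dd x.
\]
Expanding $\int_F|\nabla w+x^\perp+(\nabla\Psi)^\perp|^2\dd x\ge0$, we find
\begin{align*}
\int_F|\nabla w+x^\perp|^2\dd x&\ge\int_F\big(4\Psi-|\nabla\Psi|^2\big)\dd x\ge\int_0^\infty\Big(\frac{8a^2}{P_F}-\frac{4a^2}{P_F^2}(-a')\Big)\dd t\\
&\ge\frac4{P_F^2}\int_0^\infty a^2(-a')\dd t=\frac{4|F|^3}{3P_F^2}.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:per}
Let $g$ take finitely many values, all positive. Every section in $\mathcal S(g)$ satisfies
\begin{equation}\label{TP}
D_T\,P^2\ge\tfrac43\Lambda^3,
\end{equation}
and the constant is optimal for every such $g$. If \eqref{coercive} holds and $\sigma_3>0$, then
\begin{equation}\label{asym}
\inf_{\mathcal S(g)}(J+\gamma P)=B+(1+o(1))\,(9\sigma_3)^{1/3}\Lambda\,\gamma^{2/3}\qquad\text{as }\gamma\to0^+.
\end{equation}
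\end{theorem}
\begin{proof}
\emph{Step 1: lower bounds.}
We may assume that $P<\infty$. Extend the minimizer $w$ in \eqref{tors} to $\R^2$ and apply Lemma \ref{lem:polya} to each phase. H\"older's inequality gives
\[
D_T\ge\frac43\sum_{i=1}^n\frac{u_iA_i^3}{\Per(\{u=u_i\})^2}\ge\frac{4\Lambda^3}{3P^2}.
\]
By the inequality of arithmetic and geometric means,
\[
J+\gamma P\ge B+\frac{4\sigma_3\Lambda^3}{3P^2}+\frac{\gamma P}2+\frac{\gamma P}2\ge B+(9\sigma_3)^{1/3}\Lambda\,\gamma^{2/3}.
\]

\emph{Step 2: cutting the layers into strips.}
Consider the layered ellipse $(E_s,u_0)$ with profile $h=g(A-\cdot)$ and any $s$. For small $\delta>0$, cut it along its interfaces. Then cut the layer of material $i$ along horizontal lines with spacing $\delta_i=\delta u_i^{-1/3}$, none of them tangent to the boundary of the layer.
We obtain finitely many piecewise smooth, simply connected Lipschitz pieces $C$.

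If $x_3=y_C$ is the midline of the strip containing $C$, set $w_C\coloneqq x_2x_3-2y_Cx_2+\kappa_C$, with a constant $\kappa_C$. Then $\nabla w_C+x^\perp=(2(x_3-y_C),0)$. As $\delta\to0$,
\begin{equation}\label{sums}
\begin{aligned}
\sum_C\int_Cu_0\,|\nabla w_C+x^\perp|^2\dd x&=(1+o(1))\sum_i\frac{u_iA_i\delta_i^2}3=(1+o(1))\frac{\Lambda\delta^2}3,\\
\sum_C\mathcal H^1(\partial C)&=(1+o(1))\sum_i\frac{2A_i}{\delta_i}=(1+o(1))\frac{2\Lambda}\delta.
\end{aligned}
\end{equation}

\emph{Step 3: joining the strips.}
Call two pieces adjacent if they share a boundary arc, and choose a spanning tree of the resulting connected graph. For each edge of the tree, mark an interior point of a smooth arc shared by its two pieces.
Since a tree has no cycles, the constants $\kappa_C$ can be chosen so that the two functions $w_C$ agree at each marked point.

For small $\epsilon>0$, let $\Omega_\epsilon$ be the union of the sets $C_\epsilon\coloneqq\{x\in C:\dist(x,\partial C)>\epsilon\}$ and of the open discs of radius $2\epsilon$ about the marked points.
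Each disc meets exactly two sets $C_\epsilon$, each in a connected cap, so $\Omega_\epsilon$ is a simply connected Lipschitz domain.
As $\epsilon\to0$, we have $|\Omega_\epsilon\triangle E_s|\to0$ and $\mathcal H^1(\partial\Omega_\epsilon)\to\sum_C\mathcal H^1(\partial C)$.

Set $w=w_C$ on $C_\epsilon$. Within distance $3\epsilon$ of a marked point, the two relevant functions $w_C$ differ by $O(\epsilon)$, and the two sets $C_\epsilon$ are at least $2\epsilon$ apart.
Hence $w$ extends across the discs with a gradient bounded independently of $\epsilon$.

Let $S=\lambda\Omega_\epsilon$ have area $A$, fill it by the rule \eqref{fill}, and test \eqref{tors} with $\lambda^2w(x/\lambda)$.
By Lemma \ref{lem:fill}(i), as $\epsilon\to0$ the bending rigidities tend to those of $(E_s,u_0)$, and $\limsup D_T$ is at most the first sum in \eqref{sums}.
The interfaces of $u_S$ lie on $n-1$ ellipses of bounded length, so $P\le\mathcal H^1(\partial S)+O(1)$.
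Choosing $\epsilon$ small in terms of $\delta$, we obtain sections in $\mathcal S(g)$ with
\[
D_T\le(1+o(1))\frac{\Lambda\delta^2}3,\qquad P\le(1+o(1))\frac{2\Lambda}\delta,
\]
whose bending rigidities are within $\delta^3$ of those of $(E_s,u_0)$.

This shows that \eqref{TP} is optimal. For the upper bound in \eqref{asym}, take for $s$ the optimal axis ratio for $\sigma_3=0$, and set $\delta=(3\gamma/\sigma_3)^{1/3}$.
\end{proof}

\section*{Conclusions}

For prismatic rods made of isotropic materials with a common Poisson ratio, we have found all rigidities that a solid, simply connected Lipschitz cross-section can have.
The stock of materials enters only through the two numbers $m_-$ and $m_+$. Besides the classical restrictions there is exactly one more, inequality \eqref{main}, and every section that attains one of the bounds is a layered ellipse.

In terms of the twist-to-bend ratio, and in our normalization, the results give
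\[
\frac{\Dmin}{M(\Dmin)}\le\frac{\Dmin}{D_T}\le\frac{3\,\Dmin P^2}{4\Lambda^3},
\]
where the upper bound assumes finitely many materials.
The lower bound is attained by ellipses with the stiffer materials outside. The upper bound is attained asymptotically by deeply grooved sections, whose lamellae have a thickness proportional to $u^{-1/3}$.

If the contour is prescribed, as in \cite{DMW}, or required to be convex, all our inequalities remain valid. The constructions with fins and grooves are then unavailable, and we do not determine the attainable set in those classes.

\begin{thebibliography}{99}

\bibitem{AT} A. Alvino and G. Trombetti. Sulle migliori costanti di maggiorazione per una classe di equazioni ellittiche degeneri. \emph{Ricerche Mat.}, 27:413--428, 1978.

\bibitem{BK} N. V. Banichuk and B. L. Karihaloo. Minimum-weight design of multi-purpose cylindrical bars. \emph{Int. J. Solids Struct.}, 12:267--273, 1976.

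\bibitem{BBP} M. van den Berg, G. Buttazzo, and A. Pratelli. On the relations between principal eigenvalue and torsional rigidity. arXiv:1910.14593.

\bibitem{Brenier} Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44:375--417, 1991.

\bibitem{CNV} D. Cordero-Erausquin, B. Nazaret, and C. Villani. A mass-transportation approach to sharp Sobolev and Gagliardo--Nirenberg inequalities. \emph{Adv. Math.}, 182:307--332, 2004.

\bibitem{DMW} P. Dondl, A. Maione, and S. Wolff-Vorbeck. Phase field model for multi-material shape optimization of inextensible rods. arXiv:2209.04538.

\bibitem{HP} A. Henrot and G. A. Philippin. Some overdetermined boundary value problems with elliptical free boundaries. \emph{SIAM J. Math. Anal.}, 29:309--320, 1998.

\bibitem{Kulpa} W. Kulpa. The Poincar\'e--Miranda theorem. \emph{Amer. Math. Monthly}, 104:545--550, 1997.

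\bibitem{Lipton} R. Lipton. Optimal fiber configurations for maximum torsional rigidity. \emph{Arch. Ration. Mech. Anal.}, 144:79--106, 1998.

\bibitem{McCann} R. J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128:153--179, 1997.

\bibitem{MM} M. G. Mora and S. M\"uller. Derivation of the nonlinear bending-torsion theory for inextensible rods by $\Gamma$-convergence. \emph{Calc. Var. Partial Differential Equations}, 18:287--305, 2003.

\bibitem{Neukamm} S. Neukamm. Rigorous derivation of a homogenized bending-torsion theory for inextensible rods from three-dimensional elasticity. \emph{Arch. Ration. Mech. Anal.}, 206:645--706, 2012.

\bibitem{Nicolai} E. Nicolai. \"Uber die Drillungssteifigkeit zylindrischer St\"abe. \emph{Z. Angew. Math. Mech.}, 4:181--182, 1924.

\bibitem{PayneW} L. E. Payne and H. F. Weinberger. Some isoperimetric inequalities for membrane frequencies and torsional rigidity. \emph{J. Math. Anal. Appl.}, 2:210--216, 1961.

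\bibitem{Polya48} G. P\'olya. Torsional rigidity, principal frequency, electrostatic capacity and symmetrization. \emph{Quart. Appl. Math.}, 6:267--277, 1948.

\bibitem{Polya60} G. P\'olya. Two more inequalities between physical and geometrical quantities. \emph{J. Indian Math. Soc.}, 24:413--419, 1960.

\bibitem{PS} G. P\'olya and G. Szeg\H{o}. \emph{Isoperimetric Inequalities in Mathematical Physics}. Princeton University Press, 1951.

\bibitem{PW} G. P\'olya and A. Weinstein. On the torsional rigidity of multiply connected cross-sections. \emph{Ann. of Math.}, 52:154--163, 1950.

\bibitem{Nagy} B. Sz.-Nagy. \"Uber Parallelmengen nichtkonvexer ebener Bereiche. \emph{Acta Sci. Math. (Szeged)}, 20:36--47, 1959.

\bibitem{Tilli} P. Tilli. Compliance estimates for two-dimensional problems with Dirichlet region of prescribed length. \emph{Netw. Heterog. Media}, 7:127--136, 2012.

\bibitem{Vogel} S. Vogel. Twist-to-bend ratios and cross-sectional shapes of petioles and stems. \emph{J. Exp. Bot.}, 43:1527--1532, 1992.

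\bibitem{WV} S. Wolff-Vorbeck, M. Langer, O. Speck, T. Speck, and P. Dondl. Twist-to-bend ratio: an important selective factor for many rod-shaped biological structures. \emph{Sci. Rep.}, 9:17182, 2019.

\end{thebibliography}
\end{document}
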